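# A SHORT PROOF THAT NONCOPOSITIVITY IS NP-COMPLETE

Claude

*Autonomous unpublished manuscript*

For a quadratic form with integer coefficients, minimized over the nonnegative orthant, Murty and Kabadi proved that it is NP-complete to decide whether

(a) the origin fails to be a local minimum, or

(b) the form is unbounded below.

Both questions ask whether the matrix of the form is not copositive. We give a short proof of this theorem. Hardness follows from a single form, built from a graph, in which every nonnegative point of negative value displays a 3-coloring. Membership in NP follows from one identity and Cramer's rule. Neither part uses optimality conditions, linear programming or the Motzkin–Straus theorem.

*Key words:* Copositive matrices, quadratic programming, local minimum, graph coloring, NP-complete.

## 1. Introduction

Let $D$ be an integer matrix of order $n$, and consider the quadratic program

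$$\begin{aligned}&\text{minimize} && Q(x)=x^{\mathrm T}Dx\\ &\text{subject to} && x\geqslant 0.\end{aligned}\tag{1}$$

The matrix is *copositive* if $Q$ is nonnegative at every feasible point. Replacing $D$ by $D+D^{\mathrm T}$ only doubles $Q$, so we take $D$ to be symmetric. We write $e$ for a vector of ones, and abbreviate as follows.

QP – Quadratic Program
LCP – Linear Complementarity Problem
KKT – Karush–Kuhn–Tucker

Murty and Kabadi [13, Theorems 2 and 3] showed that it is NP-complete to decide whether the origin is not a local minimum of (1), whether (1) is unbounded, and whether $D$ is not copositive. We reprove these statements in full, including membership in NP. Beyond elementary linear algebra, the only result we assume for them is that graph 3-colorability is NP-complete [9].

Section 2 reviews the earlier proofs, and Section 3 gives ours. Our Theorems 1 to 4 correspond to the theorems with the same numbers in [13]. Theorem 4, a side result on second order conditions, also uses two textbook facts about linear inequalities. Section 4 treats unconstrained problems, and Section 5 compares the proofs.

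## 2. The earlier proofs rest on a theorem about an optimum value

It is easy to encode a combinatorial problem by a nonnegative penalty that vanishes exactly at its solutions. Copositivity needs more. The form must become negative when there is a solution, and must stay nonnegative on the whole orthant when there is none. The two standard proofs achieve this as follows.

**Example 1.** *Subset sum.* The proof in [13] starts from a penalty made of squared residuals and products of nonnegative variables. It passes through several equivalent problems to make the penalty homogeneous, and then subtracts an exponentially small multiple of a square. The last step relies on a lower bound for the magnitude of a nonzero optimum value of a QP, obtained from the basic solutions of an LCP. The same LCP gives membership in NP. Vilkas [17] works out that certificate in detail, and Vavasis [16] proves membership for general QPs.

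**Example 2.** *Stable sets.* For a graph with adjacency matrix $A$ and stability number $\alpha$, the theorem of Motzkin and Straus [12] gives

$$\min\{x^{\mathrm T}(I+A)x:\ x\geqslant0,\ e^{\mathrm T}x=1\}=1/\alpha .$$

Hence $k(I+A)-ee^{\mathrm T}$ is copositive iff $\alpha\leqslant k$; see [2, 3, 6, 8]. This is the simplest earlier hardness proof known to us. Its work lies in the displayed formula. The usual proof selects a minimizer of least support, shifts weight between adjacent vertices to show that this support is stable, and applies the Cauchy–Schwarz inequality.

We keep the plan of Example 1, a penalty minus a square, but choose the penalty so that its terms can be examined one at a time. The ingredients have precedents. The coloring penalty is the usual one for binary variables [11]. Pardalos and Schnitger [14] use an extra scaling variable and rounding in a reduction from 3-satisfiability to local optimality, with the clauses kept as linear constraints. Ahmadi [1] homogenizes a sum of squared penalties to show that positive definiteness of quartic forms is hard to decide. Chen and Xia [4] use penalties and rounding, with considerably more estimates, to prove hardness of copositivity even for two negative eigenvalues. Our contribution is the form (3) below and the argument of Lemma 2, which we have not seen elsewhere.

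The certificate in Lemma 1 comes from a classical fact: a minimal noncopositive principal submatrix has a nonpositive inverse [5, 10]. Arguments that move to the boundary of the orthant are also familiar in this setting (see [7]). We include a direct proof and claim no novelty for the lemma.

## 3. Can the theorem be proved without estimating an optimum value?

### The questions investigated

The input to each problem is $D$.

**Problem 1.** Does the origin fail to be a local minimum of (1)?

**Problem 2.** Is (1) unbounded below?

**Problem 3.** Does $Q$ take a negative value at some $x\geqslant0$?

**Problem 4.** Does $Q$ take a negative value at some $x\geqslant 0$ with $e^{\mathrm T}x=a_0$? Here $a_0$ is a positive integer, either fixed or supplied with $D$.

These four problems always have the same answer. An affirmative answer to any of them provides an $x\geqslant0$ with $Q(x)<0$. Conversely, for such an $x$ we have $Q(\lambda x)=\lambda^2Q(x)<0$ for all $\lambda>0$. Taking $\lambda\to0$, $\lambda\to\infty$ and $\lambda=a_0/e^{\mathrm T}x$ answers Problems 1, 2 and 4 affirmatively.

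### A short certificate

**Lemma 1.** *Problem 3 belongs to* NP.

**Proof.** Suppose that $D$ is not copositive. Let $M$ be a noncopositive principal submatrix of least order, and choose $x\geqslant0$ with $x^{\mathrm T}Mx<0$. By minimality, $y^{\mathrm T}My\geqslant0$ whenever $y\geqslant0$ has a zero component. We claim that

$$Mw\leqslant0\quad\text{implies}\quad w\geqslant0. \tag{2}$$

Suppose that $Mw\leqslant 0$ and $w$ has a negative component. Increase $\lambda$ from $0$ until $y=x+\lambda w$ first has a zero component. Then $y\geqslant0$ and, since $M$ is symmetric,

$$y^{\mathrm T}My=x^{\mathrm T}Mx+\lambda(x+y)^{\mathrm T}Mw<0.$$

This contradiction proves (2).

If $Mw=0$, then (2) applied to $w$ and $-w$ gives $w=0$. So $M$ is nonsingular. Let $z$ solve $Mz=-|\det M|\,e$. Then $z\ne0$, and $z\geqslant0$ by (2), so

$$z^{\mathrm T}Mz=-|\det M|\,e^{\mathrm T}z<0.$$

By Cramer's rule, each component of $z$ is, up to sign, the determinant of $M$ with one column replaced by $e$. It is therefore an integer no larger than $n!\,\Delta^n$, where $\Delta$ is the largest absolute value of an entry of $D$. Padded with zeros, $z$ is a nonnegative vector of polynomial size with $Q(z)<0$, and this can be checked in polynomial time. □

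### The reduction

We start from the following NP-complete problem [9].

**Problem 5.** *3-colorability.* Given a simple graph $G=(V,E)$, can each vertex be assigned a color from $\{1,2,3\}$ so that adjacent vertices receive different colors?

Take a variable $x_{vc}$ for each vertex $v$ and color $c$, and one further variable $t$. Define

$$F(t,x)=\sum_{v\in V}(x_{v1}+x_{v2}+x_{v3}-4t)^2+\sum_{uv\in E}\ \sum_{c=1}^{3}2x_{uc}x_{vc}\;-\;t^2. \tag{3}$$

This is a quadratic form in $3|V|+1$ variables. Its symmetric matrix, which we call $D_G$, has the entry $16|V|-1$ in position $(t,t)$. Every other entry is $0$, $1$ or $-4$.

**Lemma 2.** (i) *If $G$ is 3-colorable, then $F(t,x)<0$ for some $(t,x)\geqslant0$.*

(ii) *If $F(t,x)\leqslant0$ for some nonzero $(t,x)\geqslant0$, then $G$ is 3-colorable.*

**Proof.** (i) Put $t=1$. Put $x_{vc}=4$ if $v$ has color $c$, and $x_{vc}=0$ otherwise. Both sums in (3) vanish, so $F=-1$.

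(ii) Every term in the two sums is nonnegative, so every term is at most $t^2$. In particular $t>0$, since otherwise the squares would force $x=0$. For each vertex $v$, the bound on its square gives $x_{v1}+x_{v2}+x_{v3}\geqslant3t$. So we can give $v$ a color $c$ with $x_{vc}\geqslant t$. If adjacent vertices $u,v$ received the same color $c$, the term $2x_{uc}x_{vc}\geqslant2t^2$ would exceed $t^2$. □

The two lemmas contain all the work. Theorem 1 records what Lemma 2 says about hardness, and Theorems 2 and 3 combine it with Lemma 1.

**Theorem 1.** *For every positive integer $a_0$, Problem 4 is* NP-*hard.*

**Proof.** The matrix $D_G$ can be written down in polynomial time. By Lemma 2, Problem 3 for $D_G$ has the same answer as Problem 5 for $G$. Hence so does Problem 4. □

**Theorem 2.** *Each of Problems 1 to 4 is* NP-*complete.*

**Proof.** The four problems have the same answer on every $D$. They belong to NP by Lemma 1 and are NP-hard by Theorem 1. □

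**Theorem 3.** *Recognizing the integer square matrices that are not copositive is* NP-*complete.*

**Proof.** This is Problem 3. □

The entries of $D_G$ are $O(|V|)$, so these problems are NP-complete in the strong sense. They also remain NP-complete for indefinite $D$, the case considered in [13]. Indeed, we may assume that $G$ has an edge $uv$. Take $t=0$, $x_{u1}=x_{v2}=1$, $x_{u2}=x_{v1}=-1$, and all other variables zero. Then $F=-4$, while the diagonal of $D_G$ is positive.

### The second order sufficient condition

Consider a KKT point of a smooth program with constraints $g_i(x)\geqslant 0$, and let $H$ be the Hessian of the Lagrangian there. Collect the gradients of the active constraints as the rows of two matrices: $B$ for those with positive multipliers, and $C$ for those with zero multipliers. The usual sufficient condition for a local minimum is

$$y^{\mathrm T}Hy>0\quad\text{for every nonzero } y \text{ in } K=\{y:\ By=0,\ Cy\geqslant0\}. \tag{4}$$

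Call a rational vector *short* if its size is polynomially bounded in the size of the data. We use two standard facts [15, Chapters 7 and 10].

- Each point of $K$ is a nonnegative combination of linearly independent short integer vectors of $K$.
- A solvable system of rational linear equations and weak inequalities has a short solution.

**Theorem 4.** *Given rational $H$, $B$ and $C$, deciding whether* (4) *holds is co-*NP-*complete.*

**Proof.** For (1) with $D=D_G$, the origin is a KKT point with zero multipliers. Here $H=2D_G$ and $K$ is the nonnegative orthant. By Lemma 2, condition (4) fails iff $G$ is 3-colorable. This proves hardness.

For membership, scale $H$ to be integral and suppose that $y$ violates (4). Write $y=Rx$ with $x>0$, where the columns of $R$ are linearly independent short integer vectors of $K$. Put $M=R^{\mathrm T}HR$, so that $x^{\mathrm T}Mx\leqslant0$. It suffices to find a short nonzero $z\geqslant0$ with $z^{\mathrm T}Mz\leqslant0$, because $Rz$ is then a short vector violating (4).

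If $M$ is not copositive, the proof of Lemma 1 supplies $z$. If $M$ is copositive, then $x$ minimizes its form over the orthant. As $x$ is an interior point, $Mx=0$. The system $Mz=0$, $e^{\mathrm T}z=1$, $z\geqslant0$ is therefore solvable, and any short solution will do. □

## 4. Does the same proof cover unconstrained minimization?

It does, through the substitution used in [13]. Given $D$, define the quartic form

$$h(u)=Q(u_1^2,\ldots,u_n^2),\qquad u\in\mathbb R^n.$$

**Problem 6.** Does the origin fail to be a local minimum of $h$ on $\mathbb R^n$?

**Problem 7.** Is $h$ unbounded below on $\mathbb R^n$?

Since $h(\lambda u)=\lambda^4h(u)$, both problems ask whether $h$ takes a negative value. The vectors $(u_1^2,\ldots,u_n^2)$ fill the nonnegative orthant, so this is Problem 3 again. By Theorem 2, Problems 6 and 7 are NP-complete for quartics of this form. The corresponding questions for arbitrary quartic polynomials are therefore NP-hard.

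## 5. Where does the simplification come from?

At a nonnegative point where $F$ is negative, no single penalty term can exceed $t^2$. Each term concerns only one vertex or one edge, and this crude bound already yields a coloring. The constant $4$ in (3) is chosen so that, after an error of at most $t$, three variables still sum to at least $3t$.

Compared with Example 1, this removes the chain of intermediate problems, the large and small parameters, and the bound on optimum values. Compared with Example 2, it removes the choice of an extremal point, the shifting of weight and the Cauchy–Schwarz inequality. In their place we use only that one of three numbers is at least their average. The point is never modified: each vertex can simply take the color of its largest variable. The longer arguments do give information that ours does not, namely an exact optimum value in [12] and control of the negative eigenvalues in [4]. The theorem of Murty and Kabadi needs neither.

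Finally, no difficulty has been moved into the choice of Problem 5, since the same form works directly from 3-satisfiability. Let $v$ range over the clauses and $c$ over the three literals of a clause. Let the second sum in (3) contain a term $2x_{uc}x_{vd}$ for each pair of occurrences of opposite literals. The proof of Lemma 2 then shows that the form takes a negative value on the orthant iff one literal can be selected from each clause with no two selections opposite. This is exactly satisfiability.

## References

[1] A.A. Ahmadi, "Algebraic relaxations and hardness results in polynomial optimization and Lyapunov analysis," Ph.D. Dissertation, Massachusetts Institute of Technology (2011), arXiv:1201.2892.

[2] A.A. Ahmadi, "ORF 523, Lecture 14," notes scribed by G. Hall, Princeton University (2017).

[3] A.A. Ahmadi and J. Zhang, "On the complexity of finding a local minimizer of a quadratic function over a polytope," *Mathematical Programming* 195 (2022) 783–792.

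[4] Y. Chen and Y. Xia, "Standard quadratic programming is NP-hard with one negative direction," arXiv:2612.16731 (2026).

[5] R.W. Cottle, G.J. Habetler and C.E. Lemke, "On classes of copositive matrices," *Linear Algebra and its Applications* 3 (1970) 295–310.

[6] E. de Klerk and D.V. Pasechnik, "Approximation of the stability number of a graph via copositive programming," *SIAM Journal on Optimization* 12 (2002) 875–892.

[7] P.J.C. Dickinson, "A new certificate for copositivity," *Linear Algebra and its Applications* 569 (2019) 15–37.

[8] P.J.C. Dickinson and L. Gijben, "On the computational complexity of membership problems for the completely positive cone and its dual," *Computational Optimization and Applications* 57 (2014) 403–415.

[9] M.R. Garey, D.S. Johnson and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoretical Computer Science* 1 (1976) 237–267.

[10] K.P. Hadeler, "On copositive matrices," *Linear Algebra and its Applications* 49 (1983) 79–89.

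[11] A. Lucas, "Ising formulations of many NP problems," *Frontiers in Physics* 2 (2014), Article 5.

[12] T.S. Motzkin and E.G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canadian Journal of Mathematics* 17 (1965) 533–540.

[13] K.G. Murty and S.N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming," *Mathematical Programming* 39 (1987) 117–129.

[14] P.M. Pardalos and G. Schnitger, "Checking local optimality in constrained quadratic programming is NP-hard," *Operations Research Letters* 7 (1988) 33–35.

[15] A. Schrijver, *Theory of Linear and Integer Programming* (Wiley, New York, 1986).

[16] S.A. Vavasis, "Quadratic programming is in NP," *Information Processing Letters* 36 (1990) 73–77.

[17] T. Vilkas, "Integer matrices that are not copositive have certificates of less than quadratic complexity," arXiv:1306.3867.
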